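# ONE SET OF KNOTS FOR EVERY CONTINUOUS DERIVATIVE OF A REGRESSION SPLINE

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how to choose the number and the positions of the knots when a regression spline of order $m$ is differentiated. The knots are selected once, by least squares with a penalty on their number and on the ratios of neighboring spacings. We assume independent sub-Gaussian errors, a regular design, and a large enough penalty constant and sample size. For each regression function, each derivative of order $1,\ldots,m-2$, and each $L_p$ loss with $p$ in a fixed range $[2,p_0]$, this single fit attains the best bias-variance tradeoff over all knot sequences, provided that the tradeoff does not exceed the noise level. The price is a constant factor, and the logarithm of the global mesh ratio in the variance term. In particular, only a constant is lost against the best quasi-uniform knots. No estimator can remove the logarithm or extend the result to order $m-1$.

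**Key words and phrases:** B-splines, derivative estimators, free knots, mesh ratio, oracle inequality, random designs, regression splines, spatial adaptation.

## 1. Introduction

A fitted curve is often read through its derivatives. A growth curve, for example, is summarized by its velocity and acceleration. If the curve is a regression spline, these come from differentiating the fit, and their quality depends on the knots. In this work, we ask whether knots chosen to fit the curve can also serve its derivatives.

The data are
$$y_j=g(x_j)+\epsilon_j,\qquad j=1,\ldots,n,\tag{1}$$
with $x_j\in[0,1]$ and independent centered errors. For splines of order $m$ with deterministic quasi-uniform knots, Zhou and Wolfe (2000) found the asymptotic bias and variance of the $i$th derivative of the fit, $i\le m-2$. They noticed that for $g\in C^m$ the best number of knots has the same order for every $i$. They offered this as a clue to knot selection and left the problem for later work. In practice the positions of the knots are also taken from the data (Friedman and Silverman (1989), Zhou and Shen (2001)). The difficulty is that a few crowded knots may hardly change the residual sum of squares and yet ruin the derivative.

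Three lines of work bear on the problem.

The first compares an estimator of $g$ itself with the best piecewise polynomial or spline fit (Donoho and Johnstone (1994), Donoho (1997), Barron, Birgé and Massart (1999), Shen, Han and Han (2022)). These oracle inequalities do not control derivatives.

The second establishes rates for derivatives over smoothness classes. For splines, see Stone (1985), Cattaneo, Farrell and Feng (2020) and Boasiako and Staudenmayer (2022); Chen, Christensen and Kankanala (2025) select the dimension from the data. For wavelets, see Donoho (1995), Cai (2002) and especially Johnstone and Paul (2014), who obtain exact adaptive rates from levelwise oracle inequalities. For derivatives, however, the ideal wavelet risk can exceed the ideal spline risk by a power of $n$ (Remark 2).

The third transfers optimality from prediction loss to a stronger loss along a one-parameter family of spectral estimators (Blanchard, Hoffmann and Reiß (2018), Li and Werner (2020)). It uses a basis that diagonalizes both losses, and free knots provide no such basis.

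In this paper, we prove that one penalized least squares spline competes with the ideal knots for all of $g',\ldots,g^{(m-2)}$ at once. The result requires sub-Gaussian errors, a regular design, a large penalty constant and a bounded ideal risk. It holds function by function, with no smoothness beyond $g^{(i)}\in L_p$. To our knowledge, it is the first oracle inequality for derivatives relative to the best knot placement. We also show that its logarithmic factor and its range of $i$ cannot be improved.

Section 2 defines the estimator. Section 3 gives the oracle inequalities and the lower bounds. Section 4 treats spatially inhomogeneous functions and random designs. The proofs are in Section 5.

## 2. Free-Knot Derivative Estimators

Fix $m\ge3$. A partition $t$ consists of points $0=t_0<t_1<\cdots<t_{k+1}=1$, of which $t_1,\ldots,t_k$ are its knots. Its *cells* $[t_{j-1},t_j]$ have lengths $h_j$, and $h=\max_jh_j$. The local mesh ratio $\rho(t)$ is the largest ratio of the lengths of two adjacent cells, and is $1$ if $k=0$. The global mesh ratio is $M(t)=h/\min_jh_j$. Let $S(m,t)$ be the space of $C^{m-2}$ functions that are polynomials of degree less than $m$ on each cell.

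Write $\langle f_1,f_2\rangle_n=n^{-1}\sum_jf_1(x_j)f_2(x_j)$, with norm $\|\cdot\|_n$. The same notation is used for the vectors $y$ and $\epsilon$. The norm of $L_p[0,1]$ is $\|\cdot\|_p$.

Call $t$ *admissible* if $\min_jh_j\ge\Delta=n^{-6/7}$. For such $t$, let $\hat g_t$ be the least squares fit from $S(m,t)$. Put
$$\operatorname{pen}(t)=k+\sum_{j=1}^k\Big|\log\frac{h_{j+1}}{h_j}\Big|.\tag{2}$$
Let $\hat t$ be a measurable minimizer, over admissible $t$, of
$$\|y-\hat g_t\|_n^2+\tau\operatorname{pen}(t),\qquad\tau=\lambda\sigma^2/n,\tag{3}$$
where $\sigma$ is the noise level in (A1) below. Under (A2), a minimizer exists for large $n$ by compactness. We set $\hat g=\hat g_{\hat t}$ and estimate $g^{(i)}$ by $\hat g^{(i)}$.

The criterion does not involve $i$, and $\lambda$ need not grow with $n$. The logarithms in (2) are the coordinates of Jupp (1978), and Lindstrom (1999) used a related penalty to keep knots apart. Thus the regularity of the knots, which Zhou and Wolfe assume, is here charged for.

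## 3. Oracle Inequalities

Let $Q_n$ be the empirical measure of the design. We need two assumptions.

A1 (**Condition on the Errors**)

The $\epsilon_j$ are independent, and $E\exp(u\epsilon_j)\le\exp(\sigma^2u^2/2)$ for all real $u$.

A2 (**Condition on Fixed Designs**)

There are a constant $c_1$ and a sequence $\delta_n=o(n^{-6/7})$ such that $c_1^{-1}|J|\le Q_n(J)\le c_1|J|$ for every interval $J\subset[0,1]$ of length $|J|\ge\delta_n$.

Assumption (A2) holds with $\delta_n=O(1/n)$ if the design points are the quantiles of a density bounded away from zero and infinity. The density need not be known or continuous.

Let $W_p^i$ be the Sobolev space of functions with $i$ derivatives in $L_p[0,1]$. For $g\in W_p^i$ and any partition $t$, define
$$R_{i,p}(g,t)=\min_{s\in S(m,t)}\|g^{(i)}-s^{(i)}\|_p^p+\sum_{j=1}^{k+1}h_j\left\{\frac{\sigma^2\log(eh/h_j)}{nh_j^{2i+1}}\right\}^{p/2}.\tag{4}$$
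The first term is the least bias possible with these knots. In the second, $\sigma^2/(nh_j^{2i+1})$ is the order of the variance found by Zhou and Wolfe, evaluated at the local spacing. Our main result is the following.

**Theorem 3.1.** *Assume* (A1) *and* (A2), *and fix* $p_0\ge2$. *There are constants* $\lambda_0$ *and* $C$ *depending only on* $m,p_0,c_1$, *and* $n_0$ *depending also on* $(\delta_n)$, *with the following property. Let* $\lambda\ge\lambda_0$ *and* $n\ge n_0$. *For all* $1\le i\le m-2$, $2\le p\le p_0$ *and* $g\in W_p^i$, *and every partition* $t$ *with* $R_{i,p}(g,t)\le\sigma^p$,
$$E\|\hat g^{(i)}-g^{(i)}\|_p^p\le C\lambda^{p/2}R_{i,p}(g,t).\tag{5}$$

The partition $t$ may depend on $g$, $n$, $i$ and $p$, and its mesh ratios are unrestricted. The side condition holds for large $n$ whenever the benchmark tends to zero with $\sigma$ fixed. The next theorem replaces the benchmark by the actual risk of the fixed-knot estimator.

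**Theorem 3.2.** *In the setting of Theorem* 3.1, *suppose also that* $\operatorname{Var}(\epsilon_j)\ge\sigma^2/c_2$ *for all* $j$. *For every admissible* $t$ *with* $\rho(t)\le c_3$,
$$E\|\hat g^{(i)}-g^{(i)}\|_p^p\le C'\{\log(eM(t))\}^{p/2}\,E\|\hat g_t^{(i)}-g^{(i)}\|_p^p,\tag{6}$$
*provided that the right side is at most* $\sigma^p$. *Here* $C'$ *depends only on* $m,p_0,c_1,c_2,c_3$ *and* $\lambda$.

The logarithm and the restriction on $i$ apply to all estimators.

**Theorem 3.3.** *Assume* (A2), *let the errors be i.i.d.* $N(0,\sigma^2)$, *and let* $p\ge2$. *There are* $c,C>0$, *depending only on* $m,p,c_1$, *such that the following hold for large* $n$ *and every estimator* $\tilde f$.

(a) *Let* $1\le i\le m-2$ *and* $32m\le M\le n^{1/(2m)}$. *There are an admissible* $t$ *with* $\rho(t)\le6$ *and* $M(t)\le M$, *and a function* $g\in S(m,t)$, *such that* $R_{i,p}(g,t)=o(\sigma^p)$ *and*
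$$E\|\tilde f-g^{(i)}\|_p^p\ge c\max\Big\{R_{i,p}(g,t),\ (\log M)^{p/2}E\|\hat g_t^{(i)}-g^{(i)}\|_p^p\Big\}.$$

(b) *There are a partition* $t$ *with one knot and* $M(t)\le2$, *and a function* $g\in S(m,t)$, *such that*
$$E\|\tilde f-g^{(m-1)}\|_p^p\ge c\sigma^pn^{-1/2},\qquad E\|\hat g_t^{(m-1)}-g^{(m-1)}\|_p^p\le C\sigma^pn^{-p/2}.$$

**Remark 1.** The knots of Zhou and Wolfe have bounded $M(t)$, so against them (6) loses only a constant, even if they are tuned to $g$ and $i$. For $g$ itself in the norm $\|\cdot\|_n$, Lemma 5.4 gives a bound with no logarithm whenever $\rho(t)$ is bounded. The reason for the difference is that all cells contribute equally to the integrated variance of $\hat g_t$. For a derivative, a few short cells may dominate, and the cost of locating them cannot be absorbed.

**Remark 2.** Let $g(x)=\sigma(x-\theta)_+^{m-1}$ with unknown $\theta\in[1/4,3/4]$. By (5), $E\|\hat g^{(i)}-g^{(i)}\|_2^2=O(1/n)$. Now take a compactly supported wavelet with at least $m$ vanishing moments. At fine levels $l$ the coefficients of $g$ are $\beta_{l\nu}=\sigma2^{-l(m-1/2)}\Psi(2^l\theta-\nu)$, for a continuous $\Psi\not\equiv0$. The ideal keep-or-kill risk for the $i$th derivative is $\sum4^{il}\min(\beta_{l\nu}^2,\sigma^2/n)$. The level with $2^{l(2m-1)}\asymp n$ shows that its average over $\theta$ is at least of order $n^{-1+2i/(2m-1)}$. For the second derivative of a cubic spline this is $n^{-3/7}$. Thus (5) cannot be reached through wavelet oracle inequalities, which is how Donoho and Johnstone (1994) treat $i=0$.

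**Remark 3.** We do not give a practical value of $\lambda_0$ or an efficient algorithm for minimizing (3). The cases $p<2$ and $p=\infty$ are not covered.

## 4. Extensions

**Spatially inhomogeneous functions.** Rates over smoothness classes follow from (5) by choosing $t$.

**Theorem 4.1.** *Under the conditions of Theorem* 3.1, *fix* $\sigma$ *and* $\lambda\ge\lambda_0$. *Let* $r$ *be an integer with* $i<r\le m$, *and let* $1\le q\le p$. *Uniformly over* $g\in W_q^r$ *with* $\|g^{(r)}\|_q\le L$,
$$\{E\|\hat g^{(i)}-g^{(i)}\|_p^p\}^{1/p}=\begin{cases}O\big(n^{-(r-i)/(2r+1)}\big),&q(2r+1)>p(2i+1),\\[3pt]O\big((\log n/n)^{(r-i-1/q+1/p)/(2r+1-2/q)}\big),&q(2r+1)<p(2i+1).\end{cases}$$

These are the known minimax rates (Nemirovskii (1985); for $p=2$ see also Johnstone and Paul (2014)). One spline attains all of them with no extra logarithm.

**Random design.** The benchmark (4) does not involve the design, so conditioning gives the next result.

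**Theorem 4.2.** *Let the* $x_j$ *be i.i.d. with a density between* $2/c_1$ *and* $c_1/2$, *and let* (A1) *hold given the design. Outside a set of designs of probability* $O(n^{-b})$ *for every* $b$, *Theorem* 3.1 *holds for the conditional risk.*

**Heteroscedastic errors.** Assumption (A1) allows unequal variances with no smoothness in $x$, and no weights are needed. The level $\sigma$ in (3) and (4) may be any number for which (A1) holds.

## 5. Proofs

We compare $\hat g$ with two kinds of modification of itself. Inserting B-splines shows that its residuals are small at the scales of interest. Splicing in a simpler spline shows that it rarely has cells much shorter than $g$ requires. An inverse inequality then converts these two facts into a bound on derivatives.

Unless stated otherwise, $C$ and $c$ are positive constants depending only on $m,p_0,c_1$, and never on $\lambda$. We take $\lambda\ge1$ and $n$ large. We apply (A2) only to intervals of length at least $c\Delta$. Write $\|f\|_{n,K}=\|f1_K\|_n$ and $\|f\|_{\infty,K}=\sup_K|f|$, and put
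$$\alpha=p(i+1/2)-1,\qquad\text{so that }\ p\le\alpha\le mp-1.$$
Three standard facts are used.

**(F1)** Let $\pi$ be a polynomial of degree less than $m$ on an interval $K$. By Markov's inequality, $\|\pi^{(i)}\|_{\infty,K}\le C|K|^{-i}\|\pi\|_{\infty,K}$. Also, within distance $|K|/(4m^2)$ of a maximum point of $|\pi|$ in $K$, the polynomial keeps its sign and at least half its size. Hence $\|\pi\|_{n,K}^2\ge c|K|\,\|\pi\|_{\infty,K}^2$.

**(F2)** If $u\in W_p^i$, its Taylor polynomial $\pi$ of degree $i-1$ at a point of $K$ satisfies $\|u-\pi\|_{\infty,K}^p\le|K|^{ip-1}\int_K|u^{(i)}|^p$. Hence $\|u-\pi\|_{n,K}^p\le C|K|^\alpha\int_K|u^{(i)}|^p$.

**(F3)** For $2\le l\le m$ and every partition $t$, there is a linear map $\mathcal Q:C[0,1]\to S(l,t)$ that reproduces polynomials of degree less than $l$ and satisfies $\|\mathcal Qf\|_{\infty,K}\le C\|f\|_{\infty,\tilde K}$ on each cell $K$. Here $\tilde K$ is $K$ together with up to $m-1$ cells on each side (de Boor (1968), Schumaker (1981, Chapter 6)).

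Dyadic subintervals of $[0,1]$ are taken half open, except at $1$. The parent of $J$ is $J^+$. By $bJ$ we mean the closed interval concentric with $J$ and $b$ times as long, intersected with $[0,1]$.

Call $J$ *free* for $t$ if $5J$ contains no cell of $t$, that is, at most one of $t_0,\ldots,t_{k+1}$. Dyadic subintervals of a free interval are free. If $J$ is free, then $5J$ has length at least $3|J|$ and is covered by two cells, so $|J|\le h$.

Let $\mathcal W(t,t')$ be the partition of $[0,1]$ into the maximal dyadic intervals that are free for both $t$ and $t'$. This is a Whitney decomposition. For $J\in\mathcal W(t,t')$, the interval $5J^+$ contains a cell of $t$ or $t'$. Hence $|J|\ge\Delta/10$ when both are admissible. Moreover,
$$\sum_{J\in\mathcal W(t,t')}1_{3J}\le C.\tag{7}$$
Indeed, if $3J$ met $3J'$ with $|J'|\le|J|/16$, then $5J'^+\subset5J$, and $J$ would not be free for both partitions.

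Fix an integer $w$ with $2^w\ge16m^2$. A *test interval* of $J$ is a dyadic $A\subset3J$ with $|A|=2^{-w}|J|$. Let $\phi_A\ge0$ be the B-spline of order $m$ whose $m+1$ knots cut $A$ into $m+2$ equal parts, scaled so that $\|\phi_A\|_n=1$. By (A2), $\langle1,\phi_A\rangle_n\ge c|A|^{1/2}$.

The first lemma allows a knot of $t$ to lie arbitrarily close to a knot of $t'$. This is where $i\le m-2$ is needed.

**Lemma 5.1.** *Let* $J$ *be free for* $t$ *and* $t'$, *with* $|J|\ge\Delta/10$, *and let* $d\in S(m,t)+S(m,t')$. *There is a test interval* $A$ *of* $J$, *with no knot of* $t$ *or* $t'$ *in its interior, such that*
$$\|d^{(i)}\|_{\infty,J}\le C|J|^{-i-1/2}|\langle d,\phi_A\rangle_n|,\qquad0\le i\le m-2.$$

**Proof of Lemma 5.1.** Divide $3J$ into dyadic intervals of length $|J|/4$, called quarters. Let $b$ be the supremum of $|d|$ over the quarters with no knot in their interior. By (F1), one of these contains a test interval $A$ on which $d$ has one sign and $|d|\ge b/2$. Thus $b\le C|J|^{-1/2}|\langle d,\phi_A\rangle_n|$.

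It remains to show that $\|d^{(i)}\|_{\infty,J}\le Cb|J|^{-i}$. If $J$ touches $0$ or $1$, then $d$ is a polynomial on $3J$ and this is clear. Otherwise $3J$ has full length, and at most two knots cut it into at most three pieces. The bound holds on every piece that contains a quarter.

A piece that meets $J$ and contains no quarter is shorter than $|J|/2$. It is therefore the middle one of three, and both outer pieces contain quarters. The function $d^{(m-2)}$ is continuous, and is linear on the middle piece, so it is bounded there by its values at the two ends. The lower derivatives follow by integration from one end. ∎

**Lemma 5.2.** *Let* $K_1,\ldots,K_\kappa$ *be consecutive cells of length at most* $\ell$. *Let* $V$ *be the total variation of the sequence* $\log\ell,\log|K_1|,\ldots,\log|K_\kappa|,\log\ell$. *There are at most* $C(\kappa+V)$ *dyadic* $J$ *with* $|J|\le\ell$ *for which* $5J$ *contains one of these cells. In particular, at most* $C(1+\operatorname{pen}(t))$ *dyadic intervals are not free for* $t$.

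**Proof of Lemma 5.2.** Fix a dyadic length $a\le\ell$. The cells of length at most $5a$ form maximal runs. A run of total length $L$ accounts for at most $L/a+C$ intervals $J$ of length $a$. Summed over all runs and all $a$, the terms $L/a$ give at most
$$\sum_\nu\sum_{a\ge|K_\nu|/5}|K_\nu|/a\le10\kappa.$$
A run starts at $K_\nu$ only if $|K_\nu|\le5a<|K_{\nu-1}|$, or if $\nu=1$ and $|K_1|\le5a\le5\ell$. So there are at most $C(\kappa+V)$ runs in all.

For the last claim take $\ell=1$. Since $h\ge1/(k+1)$, we have $V\le2\log(k+1)+2\sum_j|\log(h_{j+1}/h_j)|$. ∎

The next two lemmas use the tree counting familiar from model selection (Donoho (1997), Barron, Birgé and Massart (1999)).

**Lemma 5.3.** *For each dyadic* $D$ *with* $|D|\ge\Delta/10$, *there is a random variable* $Z_D\ge0$ *with* $P(Z_D>z)\le e^{-cz}$ *and the following property. For all admissible* $t,t'$ *and all* $f\in S(m,t)+S(m,t')$,
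$$\langle\epsilon,f1_D\rangle_n^2\le C\frac{\sigma^2}n\|f\|_n^2\,(1+N_D+Z_D),$$
*where* $N_D$ *is the number of dyadic* $J\subset D$ *that fail to be free for* $t$ *or for* $t'$.

**Proof of Lemma 5.3.** For $|J|\ge\Delta/10$, let
$$X_J=\frac{n}{\sigma^2|J|}\max_x\langle\epsilon,1_{J\cap[0,x]}\rangle_n^2.$$
Doob's inequality, (A1) and (A2) give $P(X_J>z)\le2e^{-z/(2c_1)}$. Hence $E\exp\{(X_J-C_0)/(4c_1)\}\le1/8$, with $C_0=4c_1\log24$.

Let $Z_D$ be the positive part of the maximum of $\sum_J(X_J-C_0)$ over all partitions of $D$ into dyadic intervals of length at least $\Delta/10$. The $X_J$ in one partition are independent, and at most $4^N$ partitions have $N$ members. A union bound gives $P(Z_D>z)\le e^{-z/(4c_1)}$.

Now partition $D$ into its maximal dyadic subintervals that are free for $t$ and $t'$. There are $N_D+1$ of them. They are either $D$ alone or members of $\mathcal W(t,t')$. On each, summation by parts and Lemma 5.1 give
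$$\langle\epsilon,f1_J\rangle_n^2\le\frac{\sigma^2}nX_J|J|\big(\|f\|_{\infty,J}+|J|\,\|f'\|_{\infty,J}\big)^2\le C\frac{\sigma^2}nX_J\|f\|_{n,3J}^2.$$
The Cauchy–Schwarz inequality and (7) finish the proof. ∎

From now on write $Z=Z_{[0,1]}$.

**Lemma 5.4.** *If* $\lambda\ge\lambda_0$, *then for every admissible* $t'$ *and* $s'\in S(m,t')$,
$$\|\hat g-s'\|_n^2+\tau\operatorname{pen}(\hat t)\le C\big\{\|g-s'\|_n^2+\tau(1+\operatorname{pen}(t')+Z)\big\}.$$

**Proof of Lemma 5.4.** Put $f=\hat g-s'$. By (3),
$$\|f\|_n^2+\tau\operatorname{pen}(\hat t)\le\tau\operatorname{pen}(t')+2\langle g-s',f\rangle_n+2\langle\epsilon,f\rangle_n.$$
By Lemmas 5.2 and 5.3, the two inner product terms are together at most
$$\tfrac12\|f\|_n^2+4\|g-s'\|_n^2+C(\tau/\lambda)\{1+\operatorname{pen}(\hat t)+\operatorname{pen}(t')+Z\}.$$
Take $\lambda_0\ge2C$. ∎

Let $\zeta_A=\langle y-\hat g,\phi_A\rangle_n$, and call $A$ *empty* if its interior contains no knot of $\hat t$. The next lemma shows that $\hat g$ satisfies a multiresolution condition, of the kind imposed by Nemirovskii (1985) and Davies and Kovac (2001).

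**Lemma 5.5.** *Let* $a\ge(m+2)\Delta$.

(a) *Any* $N$ *distinct empty dyadic intervals* $A$ *of length* $a$ *satisfy* $\sum\zeta_A^2\le C\tau N\log\{e/(Na)\}$.

(b) *If* $A$ *is an empty test interval of* $J$ *with* $|A|=a$, *and* $5J^+$ *contains a cell of* $\hat t$, *then* $\zeta_A^2\le C\tau$.

**Proof of Lemma 5.5.** Add the knots of the $\phi_A$ to $\hat t$. Every new cell has length at least $b=a/(m+2)$, so the new partition is admissible. Adding $\sum\zeta_A\phi_A$ to $\hat g$ lowers the first term of (3) by $\sum\zeta_A^2$. This sum is therefore at most $\tau$ times the increase in (2).

Suppose a cell $K$ is cut into pieces $P_1,\ldots,P_\kappa$, whose log lengths have total variation $V$. The longest piece has length at least $|K|/\kappa$, so
$$\log(|K|/|P_1|)+\log(|K|/|P_\kappa|)\le2\log\kappa+V.$$
Whatever the neighbors of $K$ are, the penalty increases by at most
$$\kappa+2\log\kappa+2V\le3\kappa+4\sum_\nu\log(|P_\nu|/b).\tag{8}$$

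In (a), cut the cells one at a time. There are between $N$ and $(m+2)N$ pieces, of total length at most $1$. The claim follows from (8) and the concavity of the logarithm.

In (b), let $K$ be the cell containing $A$. If $K\subset5J^+$, then $|K|\le Ca$ and (8) suffices. Otherwise $5J^+$ contains a cell on one side of $K$, say the left. As it also contains $A$, it contains the left neighbor $K'$ of $K$ and everything between $K'$ and $A$. Thus $|K'|\le Ca$, all pieces but the last have lengths in $[b,Ca]$, and $|P_\kappa|\le|K|\le C|P_\kappa|$. The variation of the log lengths from $K'$ to $P_\kappa$ is at most
$$|\log(a/|K'|)|+\log(|K|/a)+C\le\log(|K|/|K'|)+C.$$
The term at the right end of $K$ changes by at most $C$. So the penalty increases by at most $C$. ∎

Now fix $i,p,g,t$ as in Theorem 3.1. Let $s$ attain the minimum in (4), and put
$$u=g-s,\qquad\mu(K)=\int_K|u^{(i)}|^p,\qquad R_*=\mu([0,1])+\tau^{p/2}\sum_jh_j^{-\alpha}\{\log(eh/h_j)\}^{p/2}.$$
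Then
$$\tau^{p/2}\le R_*\le\lambda^{p/2}R_{i,p}(g,t)\le(n\tau)^{p/2},\tag{9}$$
and it suffices to show that $E\|\hat g^{(i)}-s^{(i)}\|_p^p\le CR_*$. By (9) and convexity, $(k+1)^{\alpha+1}\le\sum_jh_j^{-\alpha}\le n^{p/2}$. Hence $k+1\le n^{1/3}$ and $h_j\ge n^{-1/2}$. In particular, $t$ is admissible.

We record two crude consequences of Lemma 5.4. Form $t'$ by cutting each cell of $t$ longer than $2n^{-1/3}$ into equal parts with length in $[n^{-1/3},2n^{-1/3}]$. Then $\operatorname{pen}(t')\le Cn^{1/3}\log n$. By (F2), (F3) and (9), the spline $s'=s+\mathcal Qu\in S(m,t')$ satisfies
$$\|g-s'\|_n^2\le Cn^{-2i/3}\|u^{(i)}\|_2^2\le C\tau n^{1/3}.$$
So the number $\hat k$ of selected knots satisfies
$$\hat k\le Cn^{1/3}\log n\quad\text{on the event }\Omega_0=\{Z\le n^{1/3}\}.\tag{10}$$
Next take $t'=t$ and $s'=s+\pi$, with $\pi$ given by (F2) on $[0,1]$. This gives $\|\hat g-s-\pi\|_n^2\le C\tau(n+Z)$. By Lemma 5.1,
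$$\|\hat g^{(i)}-s^{(i)}\|_\infty\le Cn^m\{\tau(1+Z)\}^{1/2}.\tag{11}$$

Call a dyadic interval $I$ *good* if it is free for $t$ and $|I|^\alpha\mu(5I)\le\tau^{p/2}$. Let $\mathcal I$ be the partition of $[0,1]$ into maximal good intervals. Let $\mathcal B$ consist of the members of $\mathcal I$ and all their ancestors. Both families are deterministic. Stopping rules of this kind go back to Birman and Solomjak (1967).

**Lemma 5.6.** *We have* $\tau^{p/2}\sum_{J\in\mathcal B}|J|^{-\alpha}\le CR_*$. *In particular,* $|I|\ge cn^{-1/2}$ *for all* $I\in\mathcal I$.

**Proof of Lemma 5.6.** Each member of $\mathcal B$ either is not good or has a parent that is not good. So it is enough to sum over the intervals that are not good.

The $j$th cell of $t$ lies in $5J$ only if $|J|\ge h_j/5$, and for at most six $J$ of each length. The intervals that are not free therefore contribute at most $C\tau^{p/2}\sum_jh_j^{-\alpha}$.

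Now scan the finitely many $J$ with $|J|^\alpha\mu(5J)>\tau^{p/2}$ in order of increasing length. Keep $J$ if $5J$ is disjoint from $5J'$ for every $J'$ already kept. For each scanned $J$, the interval $5J$ meets $5J'$ for some kept $J'$ with $|J'|\le|J|$. Each $J'$ serves at most $C$ intervals of each length. These intervals thus contribute at most
$$C\sum_{J'}\tau^{p/2}|J'|^{-\alpha}\le C\sum_{J'}\mu(5J')\le CR_*.$$
The last claim follows from (9) and $\alpha\ge p$. ∎

The next lemma is the main step. It shows that $\hat t$ is rarely much finer than $\mathcal I$.

**Lemma 5.7.** *There is a constant* $v_0$ *such that, for* $\lambda\ge\lambda_0$, $I\in\mathcal I$ *and* $v\ge v_0$,
$$P\big(\Omega_0\text{ holds and }\hat t\text{ has a cell }K_*\subset2I\text{ with }|K_*|\le e^{-v}|I|\big)\le6e^{-c\lambda v}.$$

**Proof of Lemma 5.7.** Suppose the event occurs, and put $\ell=|I|$. Let $\bar s=s+\pi$, with $\pi$ given by (F2) on $5I$. Since $I$ is good,
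$$\|g-\bar s\|_{n,5I}^2\le C\tau.\tag{12}$$
Let $\theta$ be the knot of $t$ in $5I$, if there is one. We replace $\hat g$ by $\bar s$ around $K_*$.

*Step 1: where to splice.* On each side of $K_*$ take the adjacent closed interval of length $\ell/2$. Call the side *available* if this interval lies in $(0,1)$. If a side is not available, then $0$ or $1$ lies in $3I$. Since $I$ is free, at least one side is available. Below, the subscript $\pm$ runs over the available sides.

On an available side, the knots of $\hat t$ and $\theta$ cut the adjacent interval into at most $\hat k+2$ pieces. Number them outward by $\nu=1,2,\ldots$. Their lengths sum to $\ell/2$, so for some $\nu$ the $\nu$th piece has length at least
$$\frac\ell4\Big\{\frac1{\nu(\nu+1)}+\frac1{\hat k+2}\Big\}.$$
Call this piece $L_\pm$, and let $K_\pm$ be the cell of $\hat t$ containing it.

Let $K_1,\ldots,K_\kappa$ be the cells of $\hat t$ strictly between $K_-$ and $K_+$. On an unavailable side, the list runs to the end of $[0,1]$. These cells include $K_*$ and have lengths at most $\ell$. Define $V$ as in Lemma 5.2, and put
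$$G=\kappa+V\ge2v,\qquad\Lambda=\log(\kappa+2).$$
Since $\theta$ creates at most one extra piece, $\nu\le\kappa+1$. With (10) and Lemma 5.6 this gives
$$|L_\pm|\ge\ell e^{-C\Lambda},\qquad|L_\pm|\ge cn^{-5/6}/\log n.\tag{13}$$
The second bound is of larger order than $\Delta$. Let $U\subset3I$ be the smallest closed interval containing $L_\pm$ and $K_1,\ldots,K_\kappa$.

*Step 2: the competitor.* The function $d=\hat g-\bar s$ is a polynomial on $L_+$. Let $b$ be the right end of $L_+$, and let $\gamma\le1/2$ be a small constant. Define splice knots $z_\nu=b-\gamma|L_+|\nu/m$ for $\nu=1,\ldots,m$.

The functions $(x-z_\nu)^{m-1}$ form a basis of the polynomials of degree less than $m$. So there is a combination $\psi$ of the $(x-z_\nu)_+^{m-1}$ that equals $d$ on $[z_1,b]$. It vanishes to the left of $z_m$. By scaling, $\|\psi\|_{\infty,L_+}\le C\|d\|_{\infty,L_+}$, with $C$ independent of $\gamma$. By (A2) and (F1), we can fix $\gamma$ so that
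$$\|\psi\|_{n,L_+}^2\le C\gamma|L_+|\,\|d\|_{\infty,L_+}^2\le\tfrac14\|d\|_{n,L_+}^2.\tag{14}$$
Define $\psi$ symmetrically on $L_-$, and let it vanish on the rest of $U$.

Set $\tilde g=\bar s+\psi$ on $U$ and $\tilde g=\hat g$ elsewhere. Form $\tilde t$ from $\hat t$ by deleting the knots interior to $U$, inserting the splice knots, and inserting $\theta$ if it is interior to $U$. Then $\tilde g\in S(m,\tilde t)$. As $\theta$ is not interior to $L_\pm$, every new cell has length at least $\gamma\min|L_\pm|/m$. By (13), $\tilde t$ is admissible.

*Step 3: the penalty saved.* Put $a_\pm=\log(|K_\pm|/\ell)$. By (13), $a_\pm\ge-C\Lambda$. Hence
$$\big|\log(|K_+|/|K_\kappa|)\big|\ge|a_+|+\log(\ell/|K_\kappa|)-C\Lambda,$$
and similarly on the left. So the deleted knots contributed at least $\kappa+V/2+\sum|a_\pm|-C\Lambda$ to (2). The factor $1/2$ covers an unavailable side, since one step of a closed sequence is at most half its variation.

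In $\tilde t$, the cell $K_\pm$ is shortened by at most $\ell/2$ and retains length at least $\ell e^{-C\Lambda}$. Its log length therefore changes by at most $C\Lambda$. All other new cells have lengths in $[\ell e^{-C\Lambda},3\ell]$. Thus the at most $2m+1$ inserted knots, together with the changes at the outer ends of $K_\pm$, contribute at most $\sum|a_\pm|+C\Lambda$. It follows that
$$\operatorname{pen}(\hat t)-\operatorname{pen}(\tilde t)\ge G/2-C\Lambda\ge G/4-C.\tag{15}$$

*Step 4: the fit lost.* Put $f=\hat g-\tilde g=(d-\psi)1_U$. By (14), $\|f\|_n\le\frac32\|d\|_{n,U}$. By (3), (14) and (15),
$$\tau(G/4-C)\le\|\psi\|_{n,U}^2-\|d\|_{n,U}^2+2\langle y-\bar s,f\rangle_n\le2\langle y-\bar s,f\rangle_n-\tfrac13\|f\|_n^2.\tag{16}$$

Let $t^\circ$ be the partition formed by the splice knots and the endpoints of $K_1,\ldots,K_\kappa$. It is admissible, and $f\in S(m,t)+S(m,t^\circ)$. Apart from $K_1,\ldots,K_\kappa$, it has at most $2m+2$ cells, each of length at least $\ell e^{-C\Lambda}$.

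The function $f$ vanishes outside the at most six dyadic intervals $D\subset3I$ of length $\ell/2$. Each $D$ is free for $t$, since $5D\subset5I$. By Lemma 5.2, the count in Lemma 5.3 for the pair $t,t^\circ$ satisfies $N_D\le CG+C\Lambda\le CG$. Let $Z^*$ be the largest of the $Z_D$. Lemma 5.3 and (12) give
$$\langle y-\bar s,f\rangle_n^2\le C\|f\|_n^2\{\tau+(\tau/\lambda)(G+Z^*)\}.$$
Inserting this in (16) and maximizing over $\|f\|_n$, we obtain
$$G/4\le C+C(G+Z^*)/\lambda.$$
If $\lambda_0$ and $v_0$ are large, this forces $Z^*>c\lambda v$. The intervals $D$ are deterministic, so the lemma follows from the tail bound in Lemma 5.3. ∎

**Proof of Theorem 3.1.** Write $\mathcal W=\mathcal W(t,\hat t)$. For $I\in\mathcal I$ and an integer $\nu\ge0$, let $E_{I,\nu}$ be the event that $\Omega_0$ holds and some $J\in\mathcal W$ has $J\subset I$ and $|J|\le2^{-\nu}|I|$. If $\nu\ge3$, then $J^+$ is free for $t$ and $5J^+\subset2I$. So $2I$ contains a cell of $\hat t$ of length at most $10\cdot2^{-\nu}|I|$. By Lemma 5.7, we can fix $\lambda_0$ so that
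$$P(E_{I,\nu})\le C2^{-B\nu},\qquad B=10mp_0.\tag{17}$$

Let $\Omega$ be the event that $\Omega_0$ holds and every $J\in\mathcal W$ has $|J|\ge n^{-3/4}$. By Lemma 5.6 and (17),
$$P(\Omega^c)\le e^{-cn^{1/3}}+Cn^{1/2-B/4}\le Cn^{-2mp}.$$
By (11), (9) and the Cauchy–Schwarz inequality, $\Omega^c$ contributes at most $CR_*$ to $E\|\hat g^{(i)}-s^{(i)}\|_p^p$.

On $\Omega$, all test intervals of members of $\mathcal W$ are long enough for Lemma 5.5. For $J\in\mathcal W$, take $\pi_J$ from (F2) on $3J$ and apply Lemma 5.1 to $d=\hat g-s-\pi_J$. This yields an empty test interval $A=A(J)$, and
$$\langle d,\phi_A\rangle_n=-\zeta_A+\langle\epsilon,\phi_A\rangle_n+\langle u-\pi_J,\phi_A\rangle_n.$$
The $p$th power of the modulus of the last term is at most $C|J|^\alpha\mu(3J)$. Let $\xi_J$ be the maximum of $|\langle\epsilon,\phi_A\rangle_n|$ over all test intervals of $J$. Since $d^{(i)}=\hat g^{(i)}-s^{(i)}$, summing over $J$ and using (7) gives
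$$\|\hat g^{(i)}-s^{(i)}\|_p^p\le CR_*+C\sum_{J\in\mathcal W}|J|^{-\alpha}\big(|\zeta_{A(J)}|^p+\xi_J^p\big).\tag{18}$$

Consider first the residual terms for which $J^+$ is not free for $t$. Fix a dyadic length $a\le h$. The number of such $J$ with $|J|=a$ is at most $N_a=12\,\#\{j:h_j\le10a\}$, and each test interval serves at most three of them. By Lemma 5.5(a), the $N$th largest $\zeta_A^2$ over the distinct test intervals involved is at most $C\tau\{1+\log^+(1/(Na))\}$. Put $N^*=a^{-1}(a/h)^{\alpha+2}$. Then
$$\log^+\frac1{Na}\le(\alpha+2)\log\frac ha+\log^+\frac{N^*}N,\qquad\sum_{N\ge1}\Big(\log^+\frac{N^*}N\Big)^{p/2}\le CN^*.$$
These residual terms therefore contribute to (18) at most
$$C\tau^{p/2}\sum_{a\le h}\Big[a^{-\alpha}N_a\{\log(eh/a)\}^{p/2}+ah^{-\alpha-2}\Big]\le CR_*.$$
Here we summed geometric series over dyadic $a$ and used $h^{-\alpha-1}\le\sum_jh_j^{-\alpha}$.

For every other $J\in\mathcal W$, the interval $5J^+$ contains a cell of $\hat t$, so $\zeta_{A(J)}^2\le C\tau$ by Lemma 5.5(b). It remains to bound the expectation of
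$$1_\Omega\sum_{J\in\mathcal W}|J|^{-\alpha}(\tau^{p/2}+\xi_J^p).$$
For each fixed $J$ of length at least $n^{-3/4}$, (A1) gives $E\xi_J^{2p}\le C\tau^p$. By Lemma 5.6, the intervals $J\in\mathcal B$ contribute at most $CR_*$. Any other $J$ is one of the $2^\nu$ dyadic subintervals of length $2^{-\nu}|I|$ of some $I\in\mathcal I$, with $\nu\ge1$. By (17) and the Cauchy–Schwarz inequality, these contribute at most
$$C\tau^{p/2}\sum_{I\in\mathcal I}|I|^{-\alpha}\sum_{\nu\ge1}2^{\nu(1+\alpha-B/2)}\le CR_*.$$
This completes the proof. ∎

**Proof of Theorem 3.2.** Constants may now depend on $c_2$ and $c_3$. We have $\hat g_t^{(i)}(x)=\langle y,\chi_x\rangle_n$ for some $\chi_x\in S(m,t)$ with
$$\|\chi_x\|_n=\sup_{f\in S(m,t)}|f^{(i)}(x)|/\|f\|_n.\tag{19}$$
Extend $t$ beyond $1$ with spacing $h_{k+1}$, and let $f$ be the normalized B-spline with knots $t_{j-1},\ldots,t_{j+m-1}$. It takes values in $[0,1]$, and its support has length at most $Ch_j$. On the $j$th cell it equals
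$$(x-t_{j-1})^{m-1}\Big/\prod_{\nu=1}^{m-1}(t_{j-1+\nu}-t_{j-1}).$$
Hence $\operatorname{Var}\hat g_t^{(i)}(x)\ge c\sigma^2/(nh_j^{2i+1})$ on the right half of that cell.

For $p\ge2$, any random variable satisfies $E|X|^p\ge\max\{|EX|^p,(\operatorname{Var}X)^{p/2}\}$. Since $E\hat g_t\in S(m,t)$, integration over $x$ gives
$$R_{i,p}(g,t)\le C\{\log(eM(t))\}^{p/2}E\|\hat g_t^{(i)}-g^{(i)}\|_p^p.$$
Now apply Theorem 3.1. ∎

**Proof of Theorem 3.3.** By (F1) and (19), $\|\chi_x\|_n\le Ch_j^{-i-1/2}$ inside the $j$th cell, for every $i\le m-1$. So for admissible $t$ and $g\in S(m,t)$,
$$E\|\hat g_t^{(i)}-g^{(i)}\|_p^p\le C(\sigma^2/n)^{p/2}\sum_jh_j^{-\alpha}.\tag{20}$$

(a) Put $a=1/M$ and $N=\lfloor M/(2m)\rfloor\ge16$. Let $g_1,\ldots,g_N$ be B-splines with knot spacing $a$ and nonoverlapping supports in $[1/4,3/4]$, scaled so that $\|g_\nu\|_n^2=\sigma^2\log N/(4n)$. The Kullback–Leibler divergence between any two of the resulting laws is $(\log N)/4$. For $\nu\ne\nu'$,
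$$\|g_\nu^{(i)}-g_{\nu'}^{(i)}\|_p^p\ge cT,\qquad T=(\sigma^2\log M/n)^{p/2}a^{-\alpha}.$$
By Fano's inequality (Tsybakov (2009, Chapter 2)), the risk of $\tilde f$ is at least $cT$ at some $g=g_\nu$.

To form $t$, take the knots of $g$. From each end of its support, lay cells of lengths $a,2a,4a,\ldots$ outward as long as they fit, and merge any remainder into the last cell. Then $\rho(t)\le6$, $M(t)\le M$ and $\sum_jh_j^{-\alpha}\le Ca^{-\alpha}$. By (4) and (20), both quantities in the maximum are at most $CT$. Finally $T=o(\sigma^p)$, because $\alpha<p(m-3/2)$ and $M\le n^{1/(2m)}$.

(b) Take $g(x)=\sigma(x-\theta)_+^{m-1}$, with $\theta=1/2$ or $\theta=1/2+n^{-1/2}$. The two functions differ by at most $m\sigma n^{-1/2}$, so the divergence is at most $m^2/2$. Their derivatives of order $m-1$ differ by at least $\sigma$ on an interval of length $n^{-1/2}$. The two-point bound (Tsybakov (2009, Chapter 2)) gives the first inequality for one value of $\theta$. The second is (20) with the single knot $\theta$. ∎

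**Proof of Theorem 4.1.** Constants may now depend on all the fixed parameters. Put $\omega(J)=|J|+L^{-q}\int_J|g^{(r)}|^q$ and $b=2^{m+1}$. Given $\beta>0$ and $\eta\in(0,1)$, let $t$ be the partition into the maximal dyadic intervals with $|J|^\beta\omega(bJ)\le\eta$.

If adjacent cells had $|J'|\ge4|J|$, then $bJ^+\subset bJ'$, and $J$ would not be maximal. So $\rho(t)\le2$, and the neighborhood $\tilde J$ in (F3) lies in $bJ$. All cell lengths lie between $ca_0$ and $H$, where $a_0=\eta^{1/\beta}$ and $H=\eta^{1/(\beta+1)}$. The parents of the cells violate the defining inequality, so at most $Ca^\beta/\eta$ cells have length $a$.

Apply (F3), with order $m-i$, to $g^{(i)}$. By Taylor's formula, the error on a cell of length $a$ is at most $Ca^{r-i-1/q}(\eta/a^\beta)^{1/q}$. Every member of $S(m-i,t)$ is the $i$th derivative of a member of $S(m,t)$. Hence
$$R_{i,p}(g,t)\le C\eta^{p/q-1}\sum_aa^{p(r-i)-(\beta+1)(p/q-1)}+Cn^{-p/2}\eta^{-1}\sum_aa^{\beta-\alpha}\{\log(eH/a)\}^{p/2},$$
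where $a$ runs over the dyadic lengths in $[ca_0,H]$. At $\beta=\alpha$, the exponent in the first sum has the sign of $q(2r+1)-p(2i+1)$.

If this sign is positive, take $\beta$ slightly above $\alpha$. Both sums are dominated by $a\asymp H$, and
$$R_{i,p}(g,t)\le CH^{p(r-i)}+Cn^{-p/2}H^{-\alpha-1}.$$
Choose $H=n^{-1/(2r+1)}$.

If the sign is negative, take $\beta$ slightly below $\alpha$. Both sums are dominated by $a\asymp a_0$, and
$$R_{i,p}(g,t)\le Ca_0^{p(r-i-1/q)+1}+C\{\log(e/a_0)/n\}^{p/2}a_0^{-\alpha}.$$
Choose $a_0=(\log n/n)^{1/(2r+1-2/q)}$.

In both cases the bound tends to zero, so Theorem 3.1 applies and gives the stated rate. ∎

**Proof of Theorem 4.2.** Put $\delta_n=(\log n)^2/n$. Consider the $O(n^2)$ intervals of length at least $\delta_n/2$ whose endpoints are multiples of $1/n$. By Bernstein's inequality, all their empirical masses lie between $3/4$ and $5/4$ of their expectations, except with probability at most $Cn^2\exp\{-c(\log n)^2\}$. Any interval of length at least $\delta_n$ lies between two such intervals whose lengths differ from its own by at most $2/n$. Hence (A2) holds, and Theorem 3.1 applies given the design. ∎

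## References

Barron, A., Birgé, L. and Massart, P. (1999). Risk bounds for model selection via penalization. *Probab. Theory Related Fields* **113**, 301-413.

Birman, M. S. and Solomjak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Math. USSR-Sb.* **2**, 295-317.

Blanchard, G., Hoffmann, M. and Reiß, M. (2018). Early stopping for statistical inverse problems via truncated SVD estimation. *Electron. J. Statist.* **12**, 3204-3231.

Boasiako, B. A. and Staudenmayer, J. (2022). Naive penalized spline estimators of derivatives achieve optimal rates of convergence. arXiv:2208.10664.

Cai, T. T. (2002). On adaptive wavelet estimation of a derivative and other related linear inverse problems. *J. Statist. Plann. Inference* **108**, 329-349.

Cattaneo, M. D., Farrell, M. H. and Feng, Y. (2020). Large sample properties of partitioning-based series estimators. *Ann. Statist.* **48**, 1718-1741.

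Chen, X., Christensen, T. and Kankanala, S. (2025). Adaptive estimation and uniform confidence bands for nonparametric structural functions and elasticities. *Rev. Econom. Stud.* **92**, 162-196.

Davies, P. L. and Kovac, A. (2001). Local extremes, runs, strings and multiresolution. *Ann. Statist.* **29**, 1-65.

de Boor, C. (1968). On uniform approximation by splines. *J. Approx. Theory* **1**, 219-235.

Donoho, D. L. (1995). Nonlinear solution of linear inverse problems by wavelet-vaguelette decomposition. *Appl. Comput. Harmon. Anal.* **2**, 101-126.

Donoho, D. L. (1997). CART and best-ortho-basis: a connection. *Ann. Statist.* **25**, 1870-1911.

Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* **81**, 425-455.

Friedman, J. H. and Silverman, B. W. (1989). Flexible parsimonious smoothing and additive modeling. *Technometrics* **31**, 3-21.

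Johnstone, I. M. and Paul, D. (2014). Adaptation in some linear inverse problems. *Stat* **3**, 187-199.

Jupp, D. L. B. (1978). Approximation to data by splines with free knots. *SIAM J. Numer. Anal.* **15**, 328-343.

Li, H. and Werner, F. (2020). Empirical risk minimization as parameter choice rule for general linear regularization methods. *Ann. Inst. H. Poincaré Probab. Statist.* **56**, 405-427.

Lindstrom, M. J. (1999). Penalized estimation of free-knot splines. *J. Comput. Graph. Statist.* **8**, 333-352.

Nemirovskii, A. S. (1985). Nonparametric estimation of smooth regression functions. *Soviet J. Comput. Systems Sci.* **23**, 1-11.

Schumaker, L. L. (1981). *Spline Functions: Basic Theory*. Wiley, New York.

Shen, Y., Han, Q. and Han, F. (2022). On a phase transition in general order spline regression. *IEEE Trans. Inform. Theory* **68**, 4043-4069.

Stone, C. J. (1985). Additive regression and other nonparametric models. *Ann. Statist.* **13**, 689-705.

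Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

Zhou, S. and Shen, X. (2001). Spatially adaptive regression splines and accurate knot selection schemes. *J. Amer. Statist. Assoc.* **96**, 247-259.

Zhou, S. and Wolfe, D. A. (2000). On derivative estimation in spline regression. *Statist. Sinica* **10**, 93-108.
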